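# Sharp Dither Periods for Classical Extremum Seeking on Quadratic Maps via Time Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time, filter-free gradient extremum seeking (ES) for an uncertain static quadratic map with $n$ inputs and a positive definite Hessian. For initial errors of size $\sigma_0$, the time-delay analysis of Yang and Fridman certifies dither periods of order $\sigma_0^{-2}$. By reflecting time about the middle of each period, we obtain the order $\sigma_0^{-1}$ for the same algorithm and any distinct integer harmonics. If the harmonics are odd, the period bound and the ultimate bound do not depend on the smallest Hessian eigenvalue. In that case the mean of two estimates taken half a period apart converges exponentially to the exact minimizer. For equal gains and equal amplitudes we also prove converse results. With odd harmonics that include the fundamental one, the period bound is optimal up to a factor $O(\sqrt{1+\log n})$. With the harmonics $(1,2)$, the general bound is optimal up to absolute constants for keeping the error below $2\sigma_0$.

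**Index Terms:** Extremum seeking, averaging, time reflection, finite escape time.

## I. Introduction

ES optimizes an unknown map in real time by probing its input and correlating the measured output with the probe. Its stability theory asks for a sufficiently fast probe. Since actuators have limited bandwidth, a designer needs to know how fast is fast enough.

Local stability was proved by Krstić and Wang [1], and semi-global practical stability by Tan et al. [2]. Zhu and Fridman [3] obtained computable dither periods for one and two inputs through a time-delay approach. Yang and Fridman [4, Theorem 1] treated uncertain quadratic maps with $n$ inputs and obtained an ultimate bound of order $\varepsilon$, the dither period. That theorem is our starting point. Later constructive work covers large delays [5], non-quadratic maps [6] and bounded ES [7]. Exact convergence was achieved in [8] with a filter, a decaying dither and a growing demodulation gain, and was quantified in [9], [10].

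The closest work on symmetry is by Karafyllis and Krstić [11]. For scalar even maps they construct a solution that changes sign after half a period, and deduce that scalar quadratic ES has no bias. For the scalar quadratic loop, Metsch et al. [12] use its Riccati form to recover the minimizer approximately from time-shifted samples. Restrictions on dither frequencies are familiar from [13], and averaging of the estimates from [14].

The regional conditions in [4] and [11, Lemma 1] bound the averaging remainder by a cubic function of the error. They therefore need a small parameter of order $\sigma_0^{-2}$. The condition of [4] also deteriorates with the dimension and with the conditioning of the Hessian. To our knowledge, it was not known which of these restrictions are necessary.

This paper makes three contributions for the unchanged algorithm of [4].

- First, for arbitrary distinct integer harmonics, we show that the remainder over one period is only quadratic. This gives periods of order $\sigma_0^{-1}$, with no matrix inequality to solve (Theorem 1).
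- Second, for odd harmonics, we remove the smallest Hessian eigenvalue from the period bound and the ultimate bound. We also recover the minimizer exactly with a constant dither amplitude (Theorem 2).
- Third, for equal gains and amplitudes, we prove converse bounds (Theorem 3 and Corollary 1). In particular, the dependence on conditioning cannot be removed for the harmonics $(1,2)$.

Two classical ideas are used. If a periodic differential equation is odd in time, its solutions defined over a whole period are even and periodic (see [15]). Triangular truncation costs only a logarithmic factor, by the dyadic argument of Rademacher and Menshov (see [16]). The versions needed here are proved below.

Sections II and III treat arbitrary and odd harmonics, each with examples. Section IV gives the converse results and Section V concludes. The theorems are proved in the Appendix.

**Notation:** $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. For $A>0$, we write $|v|_A=(v^{\mathrm T}Av)^{1/2}$. For a scalar function on an interval $J$ of length $h$, we write $\|f\|=(h^{-1}\int_J f^2)^{1/2}$. An absolute constant depends on no parameter, including $n$.

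## II. ES with Arbitrary Harmonics

### A. A Reflection Approach to ES

The measured output is
$$y=Q^*+\tfrac12(\theta-\theta^*)^{\mathrm T}H(\theta-\theta^*),\qquad \theta\in\mathbf R^n,$$
where $Q^*$, $\theta^*$ and $H=H^{\mathrm T}$ are unknown constants. The ES algorithm is
$$\theta=\hat\theta+S(t),\qquad \dot{\hat\theta}=KM(t)y, \tag{1}$$
with
$$S_i=a_i\sin\omega_it,\qquad M_i=\frac2{a_i}\sin\omega_it,\qquad \omega_i=\frac{2\pi l_i}{\varepsilon}.$$
Here $K=\mathrm{diag}\{k_i\}$, $k_i<0$, $a_i\ne0$, and the harmonics $l_i$ are distinct positive integers. Let $\tilde\theta=\hat\theta-\theta^*$. We assume the following known bounds.

**A1** $|\tilde\theta(0)|\le\sigma_0$, where $\sigma_0>0$.

**A2** $|Q^*|\le Q_M$.

**A3** $H_mI\le H\le H_MI$, where $H_m>0$.

Put $b_i=a_i/\sqrt{|k_i|}$. Let $k_m,k_M$ be the smallest and largest $|k_i|$, and let $b_m,b_M$ be the smallest and largest $|b_i|$. Define
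$$\delta=k_mH_m,\quad \alpha=k_MH_M,\quad \kappa=\frac\alpha\delta,\quad p=\frac{k_M}{k_m},\quad \beta=\frac{b_M}{b_m},$$
$$g=\frac{\sqrt{k_M}}{\sqrt2\,b_m},\quad \bar a=\sqrt{k_M}\,|b|,\quad \tau=\min\{\sqrt n,\,2+\log_2n\},\quad \Lambda=\beta(\tau+2),$$
$$Y(\sigma)=Q_M+\tfrac12H_M(\sigma+\bar a)^2 .$$
We call the tuning *uniform* if $K=-kI$ and $a_i=a>0$ for all $i$. In this case
$$p=\beta=1,\qquad \kappa=H_M/H_m,\qquad g=k/(\sqrt2a),\qquad \bar a=a\sqrt n.$$

Let $D=\mathrm{diag}\{\sqrt{|k_i|}\}$ and set $x=D^{-1}\tilde\theta$, $s=D^{-1}S$, $m=DM$, $A=DHD$. Then (1) becomes
$$\dot x=-m(t)y,\qquad y=Q^*+\tfrac12|x+s(t)|_A^2,\qquad \delta I\le A\le\alpha I. \tag{2}$$
Write $h=\varepsilon/2$, $t_j=jh$, $J_j=[t_j,t_{j+1}]$ and $x_j=x(t_j)$. The sines are orthogonal on each $J_j$, so $\int_{J_j}ms^{\mathrm T}=hI$.

For $t\in J_{j+1}$, let $t'=2t_{j+1}-t$ be the reflected time, and define
$$e(t)=\tfrac12[x(t)+x(t')],\qquad d(t)=\tfrac12[x(t)-x(t')].$$
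Both $s$ and $m$ change sign under this reflection. Therefore
$$\dot e=-m\,\frac{y(t)+y(t')}2,\qquad \dot d=-m\,(s+d)^{\mathrm T}Ae,\qquad d(t_{j+1})=0. \tag{3}$$
The displacement over the period is $2d(t_{j+2})$. The equation for $d$ contains neither $Q^*$ nor $|e|_A^2$, and this cancellation is the source of the improvement.

Put $\bar x=e(t_{j+2})=(x_j+x_{j+2})/2$. Integrating (3) gives
$$(I+hA)x_{j+2}=(I-hA)x_j+2\rho_j, \tag{4}$$
where
$$\rho_j=-\int_{J_{j+1}}mf_1,\qquad f_1=s^{\mathrm T}A(e-\bar x)+d^{\mathrm T}Ae .$$
Thus the samples follow the implicit midpoint rule for the averaged system $\dot x=-Ax$, with a remainder $\rho_j$.

**Theorem 1.** Let A1–A3 hold. Suppose that $\varepsilon,\sigma>0$ satisfy one of the following two sets of conditions.

**(a)** $\varepsilon g\sqrt{H_MY(\sigma)}\le1/5$ and
$$\max\{\sqrt p\,\sigma_0,\ 1.4\Lambda\kappa\,\varepsilon gY(\sigma)\}+2\varepsilon gY(\sigma)<\sigma .$$
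In this case put $\mu=0$ and $U=(1.4\Lambda\kappa+2)\varepsilon gY(\sigma)$.

**(b)** With $\mu=2\Lambda\sqrt p\,\varepsilon gH_M\sigma$ and $U=12\Lambda\kappa\,\varepsilon gY(0)$,
$$\mu\le\tfrac12,\qquad (1+\mu/2)\sqrt p\,\sigma_0+U<\sigma .$$

Then the solution of (1) exists for all $t\ge0$, satisfies $|\tilde\theta(t)|<\sigma$, and obeys
$$|\tilde\theta(t)|\le(1+\mu/2)\sqrt p\,\exp\big(-(1-\mu)\delta(t-\varepsilon)\big)|\tilde\theta(0)|+U. \tag{5}$$

**Proof.** See Appendix A2. ∎

**Remark 1.** Both sets of conditions persist when $\varepsilon$ decreases. For $\sigma=2\sqrt p\,\sigma_0$, case (b) holds whenever
$$\varepsilon\le\frac1{\Lambda g}\min\left\{\frac1{8pH_M\sigma_0},\ \frac{\sqrt p\,\sigma_0}{17\kappa Y(0)}\right\}. \tag{6}$$
This is of order $\sigma_0^{-1}$ for large $\sigma_0$. The radius $U$ in case (b) does not depend on $\sigma_0$.

**Remark 2.** Consider uniform tuning, and let $H_m$ be the smallest eigenvalue among the admissible Hessians. The decay rate in [4, Theorem 1] is at most $kH_m$. Substituting this into its formulas shows that its attractive ball has radius at least
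$$U_0=\sqrt{2n}\,\kappa\Big(1+\frac{2\sqrt n(\sigma+\bar a)}a\Big)\varepsilon gY(\sigma),$$
and that its hypotheses imply $\sigma_0+U_0<\sigma$. In particular, they require
$$\varepsilon<\frac{a^2}{2n\kappa kY(\sigma_0)}. \tag{7}$$
They also give
$$\varepsilon g\sqrt{H_MY(\sigma)}<\frac{a\sigma}{2n(\sigma+\bar a)^2}\le\frac18.$$
For $n\ge2$ we have $\sqrt{2n}(1+2n)>1.4(\sqrt n+2)+2$, so $U<U_0$ in case (a). Hence, for uniform tuning and $n\ge2$, case (a) applies whenever [4, Theorem 1] does, with a smaller ball and no loss of decay rate.

### B. Examples

Table I uses four continuous-time examples of [4], with the same tuning and the same $\sigma_0,\sigma$. The last column evaluates the conditions of Theorem 1(a), rounded down. The decay rate is the full rate $\delta=kH_m$. The certified periods are about 7 to 46 times longer.

**Table I. Certified dither periods**

| Ex. | $n$ | $k$ | $a$ | $Q_M$ | $H_m,\ H_M$ | $\sigma_0,\ \sigma$ | [4] | Theorem 1(a) |
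|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 0.0065 | 0.1 | 0 | 2, 2 | $1,\ \sqrt2$ | 0.079 | 1.96 |
| 2 | 1 | 0.0065 | 0.1 | 1 | 1.6, 7.9 | $1,\ \sqrt2$ | 0.018 | 0.134 |
| 3 | 2 | 0.01 | 0.2 | 0 | 2, 2 | $\sqrt2,\ 2\sqrt2$ | 0.042 | 1.21 |
| 4 | 6 | 0.05 | 1 | 0.5 | 0.8, 3.2 | $1,\ 2$ | 0.0014 | 0.065 |

## III. ES with Odd Harmonics

### A. A Half-Period Transformation

Now let every $l_i$ be odd, for instance $l_i=2i-1$. Then $s(t+h)=-s(t)$ and $m(t+h)=-m(t)$. Define
$$z(t)=\tfrac12[x(t)+x(t+h)],\qquad w(t)=\tfrac12[x(t)-x(t+h)].$$
By (2), $\dot z=-m\,[y(t)-y(t+h)]/2$, that is,
$$\dot z=-m\,(s+w)^{\mathrm T}Az. \tag{8}$$
This equation is homogeneous in $z$. It therefore allows convergence to zero rather than to a ball.

**Theorem 2.** Let A1–A3 hold, let all $l_i$ be odd, and suppose that
$$\zeta_0:=\beta\varepsilon g\sqrt{\tau H_MY(\sigma_0)}\le\tfrac17 . \tag{9}$$
Put $\lambda=(1-4.5\zeta_0)\delta$, so that $\lambda>\delta/3$, and
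$$\mathcal E(t)=\tfrac54\sqrt{H_M/H_m}\,\exp\big(-\lambda(t-\varepsilon/2)\big)\big(|\tilde\theta(0)|+\varepsilon gY(\sigma_0)\big).$$
Then the solution of (1) exists for all $t\ge0$, and
$$|\tilde\theta(t)|\le\mathcal E(t)+0.58\,\varepsilon gY(0), \tag{10}$$
$$\left|\frac{\hat\theta(t)+\hat\theta(t+\varepsilon/2)}2-\theta^*\right|\le\mathcal E(t). \tag{11}$$

**Proof.** See Appendix A3. ∎

**Remark 3.** Neither (9) nor the residual term in (10) contains $H_m$. One dither period therefore serves every Hessian with $0<H\le H_MI$. For uniform tuning, the period allowed by (9) exceeds the right side of (7) by a factor of at least
$$\frac{2n\kappa}{7\sqrt\tau}\Big(\frac{\sigma_0}a+\sqrt n\Big).$$
The mean in (11) is available at time $t+\varepsilon/2$. It is a readout and is not fed back.

**Remark 4.** The constant $0.58$ cannot be replaced by $0.45$. Take uniform tuning, $l_1=1$ and $Q^*=Q_M>0$. Since $y\ge Q_M$, the coordinate $\tilde\theta_1$ moves by at least $2\varepsilon kQ_M/(\pi a)$ on every $J_j$. Hence $\limsup|\tilde\theta|\ge(\sqrt2/\pi)\varepsilon gQ_M$. Here $\sqrt2/\pi>0.45$, and $Q_M/Y(0)$ can be arbitrarily close to one.

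### B. Examples

Table II evaluates (9) for the examples of Table I with $l_i=2i-1$. At these periods the guaranteed rate is $5\delta/14$. The last row lists periods at which some admissible solution escapes in finite time, by Theorem 3(i) below.

**Table II. Odd harmonics**

| Example | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Certified in [4] | 0.079 | 0.018 | 0.042 | 0.0014 |
| Certified by Theorem 2 | 1.99 | 0.45 | 1.41 | 0.32 |
| Finite escape | 26.9 | 6.8 | 25.9 | – |

We can also compare accuracy at equal periods. In Example 2 with $\varepsilon=0.018$, (10) gives the ultimate bound $5.0\cdot10^{-4}$, against $5.3\cdot10^{-3}$ in [4]. In Example 4 with $\varepsilon=0.0014$, it gives $2.9\cdot10^{-4}$, against $0.382$.

## IV. Sharpness of the Bounds

Two mechanisms limit the period. The first is finite escape. The second is a resonance that drives the estimate along a direction of small curvature.

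**Theorem 3.** There are absolute constants $C_0,c_0>0$ such that the following holds for uniform tuning and $Q^*=Q_M$.

**(i)** Let $l_1=1$, $H=H_MI$ and $\tilde\theta(0)=(-\sigma_0,0,\dots,0)^{\mathrm T}$. If the solution of (1) exists on $[0,\varepsilon/2]$, then
$$\varepsilon g\sqrt{H_MY(\sigma_0)}\le C_0\qquad\text{and}\qquad \varepsilon kH_M(\sigma_0-a)<\pi a .$$

**(ii)** Let $n=2$, $(l_1,l_2)=(1,2)$ and $H=\mathrm{diag}\{H_M,H_m\}$. For every $\varepsilon>0$, every solution of (1) defined on $[0,\infty)$ satisfies
$$\limsup_{t\to\infty}|\tilde\theta(t)|\ge c_0\min\Big\{\frac1{\varepsilon gH_M},\ \kappa\,\varepsilon gY(0)\Big\}.$$

**Proof.** See Appendix A4. ∎

The *critical period* of a property is the supremum of those $\bar\varepsilon$ for which the property holds for all $\varepsilon\in(0,\bar\varepsilon]$ and all data satisfying A1–A3.

**Corollary 1.** Let the tuning be uniform.

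**(i)** For odd harmonics with $l_1=1$, the critical period $\varepsilon_c$ for boundedness of solutions satisfies
$$\frac1{7\sqrt\tau}\le\varepsilon_c\,g\sqrt{H_MY(\sigma_0)}\le C_0 .$$

**(ii)** For $n=2$ and harmonics $(1,2)$, the critical period $\varepsilon_c$ for the property "$|\tilde\theta(t)|<2\sigma_0$ for all $t\ge0$" lies between two positive absolute multiples of
$$\frac1g\min\Big\{\frac1{H_M\sigma_0},\ \frac{\sigma_0}{\kappa Y(0)}\Big\}.$$

**Proof.** Part (i) combines Theorems 2 and 3(i). In (ii), the lower bound is (6). Theorem 3(i) gives $\varepsilon_c\le\sqrt2C_0/(gH_M\sigma_0)$. Now take $\varepsilon=\varepsilon_c\min\{1/2,\,c_0/(4C_0)\}$. Then $c_0/(\varepsilon gH_M)>2\sigma_0$, so Theorem 3(ii) forces $c_0\kappa\varepsilon gY(0)\le2\sigma_0$. This is the other upper bound. ∎

## V. Conclusion

Time reflection shows that classical ES on a quadratic map tolerates dither periods of order $\sigma_0^{-1}$. Odd harmonics also make the period independent of the smallest curvature and allow exact recovery of the minimizer. For uniform tuning, Corollary 1 determines the critical period up to a factor $O(\sqrt{1+\log n})$ in one case and up to absolute constants in the other. The best constants, and whether the logarithmic factor is needed, remain open. Discrete-time ES, delays and noise are not treated here.

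## Appendix

### A1: Estimates over One Period

Put
$$\gamma=\frac{\sqrt2h}{b_m}=\frac{\varepsilon g}{\sqrt{k_M}},\qquad W(x)=Q_M+\tfrac12\big(|x|_A+\sqrt{H_M}\,\bar a\big)^2 .$$
Since $|s|_A\le\sqrt\alpha\,|b|=\sqrt{H_M}\,\bar a$, we have $|y|\le W(x)\le Y(|\tilde\theta|)$. As a function of $|x|_A$, the quantity $\sqrt W$ is increasing and Lipschitz with constant $1/\sqrt2$. We also have $\gamma^2\alpha=\varepsilon^2g^2H_M$ and $W(0)=Y(0)$. Finally,
$$\gamma^2\alpha W(0)\ge(h\alpha)^2|b|^2/b_m^2\ge\max\{n,\beta^2\}(h\alpha)^2. \tag{12}$$

**Lemma 1.** Let $J=J_j$, $f\in L^2(J)$ and $v\in\mathbf R^n$. Then
$$\Big|\int_Jmf\Big|\le\gamma\|f\|,\qquad \|s^{\mathrm T}v\|\le\frac{\beta h}\gamma|v|. \tag{13}$$
Let $\dot\xi=-mf$ on $J$. If $\xi$ vanishes at an endpoint of $J$, or if its two endpoint values sum to zero, then
$$\|s^{\mathrm T}A\xi\|\le\beta\tau h\alpha\|f\|. \tag{14}$$

**Proof.** The functions $\varphi_i=\sqrt2\sin\omega_it$ are orthonormal for $\|\cdot\|$. With $B=\mathrm{diag}\{b_i\}$, we have $m=\sqrt2B^{-1}\varphi$ and $s=B\varphi/\sqrt2$. Bessel's inequality and orthonormality give (13).

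For (14), rescale $J$ to $[0,1]$ and put $L=BAB^{-1}$, so that $|L|\le\beta\alpha$. The integral operator with kernel $\varphi(u)^{\mathrm T}L\varphi(u')$ has norm $|L|$ and Hilbert–Schmidt norm at most $\sqrt n|L|$. Let $\mathcal T$ be the operator obtained by restricting this kernel to $u'<u$. If $\xi$ vanishes at the left endpoint, then $s^{\mathrm T}A\xi=-h\mathcal Tf$. The Hilbert–Schmidt bound shows that $\mathcal T$ has norm at most $\sqrt n|L|$.

Next let $N=\lceil\log_2n\rceil$. Split the triangle $u'<u$ into $N$ levels of rectangles and $2^N$ diagonal triangles of side $2^{-N}$. Level $i$ consists of the products (right half) $\times$ (left half) of the dyadic intervals of length $2^{1-i}$. Within one level the blocks have disjoint domains and disjoint ranges, so that level has norm at most $|L|$. The kernel is bounded by $2n|L|$, so the diagonal triangles together have norm at most $2n2^{-N}|L|$.

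Write $N=\log_2n+\vartheta$ with $0\le\vartheta<1$. Since $\vartheta+2^{1-\vartheta}\le2$, the norm of $\mathcal T$ is at most $(2+\log_2n)|L|$. This proves (14) for the left endpoint, and the right endpoint is symmetric. In the remaining case, $\xi$ is the mean of $\xi-\xi(t_j)$ and $\xi-\xi(t_{j+1})$. ∎

By (13), if $W(x)\le\bar Y$ on a subinterval of some $J_j$, then
$$|x(t)-x(\tilde t)|\le\gamma\bar Y\quad\text{for all }t,\tilde t\text{ in that subinterval.} \tag{15}$$

**Lemma 2.** Suppose that $W(x)\le\bar Y$ on $[t_j,t_{j+2}]$ and $\eta:=\gamma\sqrt{\alpha\bar Y}\le1/5$. Then
$$|\rho_j|\le\frac{\Lambda h\alpha\gamma\bar Y}{1-\sqrt2\eta},\qquad \gamma\max|d|\le h\chi,\quad\text{where }\chi=\frac{\beta(\sqrt2\eta+\tau\eta^2)}{1-\sqrt2\eta}. \tag{16}$$

**Proof.** Let $f=(s+d)^{\mathrm T}Ae=s^{\mathrm T}A\bar x+f_1$. We have $|Ae|\le\sqrt{2\alpha\bar Y}$. By (3) and (13), $|d|\le\gamma\|f\|$. Applying (14) to $e-\bar x$ and (13) to $A\bar x$ gives
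$$\|f_1\|\le\beta\tau h\alpha\bar Y+\sqrt2\eta\|f\|,\qquad \|f\|\le\frac{\beta h}\gamma\sqrt{2\alpha\bar Y}+\|f_1\|.$$
Solving these inequalities yields
$$(1-\sqrt2\eta)\|f_1\|\le\Lambda h\alpha\bar Y,\qquad \gamma^2\|f\|\le h\chi.$$
Since $|\rho_j|\le\gamma\|f_1\|$, (16) follows. ∎

Below we use $F(v)=(1-v)/(1+v)$. On $[0,1]$ this function is convex and decreasing, and $0\le F(v)\le\exp(-2v)$.

### A2: Proof of Theorem 1

Suppose that $|\tilde\theta|\le\sigma$ on $[0,T]$. We prove (5) and the strict bound $|\tilde\theta|<\sigma$ on this interval. The solution then cannot reach the sphere of radius $\sigma$, so it is global.

Put $\eta=\varepsilon g\sqrt{H_MY(\sigma)}$, $R=(I+hA)^{-1}(I-hA)$ and $r_N=|x_{2N}|$. In both cases $\eta\le1/5$; for (b) this is checked below. By (12), $h\alpha\le\eta$. Hence $|R|\le F(h\delta)$, and (4) gives, for each full period in $[0,T]$,
$$r_{N+1}\le|Rx_{2N}|+\frac{2|\rho_{2N}|}{1+h\delta}. \tag{17}$$
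We return to $\tilde\theta$ through $|\tilde\theta|\le\sqrt{k_M}|x|$ and $\sqrt{k_M}\,r_0\le\sqrt p\,|\tilde\theta(0)|$.

**Case (a).** Apply (16) with $\bar Y=Y(\sigma)$, noting that $(1-\sqrt2\eta)^{-1}\le1.4$. Then
$$r_{N+1}\le F(h\delta)r_N+(1-F(h\delta))\,r_*,\qquad r_*=1.4\Lambda\kappa\gamma Y(\sigma).$$
Thus $r_N\le\max\{r_0,r_*\}$ and $r_N\le\exp(-\delta N\varepsilon)r_0+r_*$. For $N=\lfloor t/\varepsilon\rfloor$, (15) gives $|x(t)|\le r_N+2\gamma Y(\sigma)$. Both claims follow.

**Case (b).** Put $Y_*=2Y(0)$, so that $W(x)\le Y_*+|x|_A^2$ and $Y(\sigma)\le Y_*+H_M\sigma^2$. Since $\Lambda\ge3$, the hypotheses give $\varepsilon gH_M\sigma\le1/12$ and $\varepsilon gY_*<\sigma/18$. Using (12),
$$\eta^2\le\tfrac1{216}+\tfrac1{144}<\tfrac1{81},\qquad (h\alpha)^2\le\tfrac1{432}.$$
In particular, $(1-\sqrt2\eta)^{-1}\le1.2$ and $h\alpha\le0.05$.

Let $Y_N$ be the maximum of $W(x)$ on $[t_{2N},t_{2N+2}]\cap[0,T]$. By (15), $|x(t)-x_{2N}|\le2\gamma Y_N$ there. Hence $\sqrt{Y_N}\le\sqrt{W(x_{2N})}+\sqrt2\eta\sqrt{Y_N}$, and
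$$Y_N\le1.44\,(Y_*+|x_{2N}|_A^2). \tag{18}$$

We absorb the quadratic term into the contraction of $R$. For any vector $v$,
$$\frac{4h|v|_A^2}{1.05^2}\le4h\,v^{\mathrm T}A(I+hA)^{-2}v=|v|^2-|Rv|^2\le2|v|\,(|v|-|Rv|).$$
Combine this with (16) for $\bar Y=Y_N$ and with (18). Since $1.2^3\cdot1.05^2<2$ and $2\Lambda\alpha\gamma r_N\le\mu$, we get
$$2|\rho_{2N}|\le4\Lambda h\alpha\gamma Y_*+\mu\,(r_N-|Rx_{2N}|).$$
After substitution, the right side of (17) is increasing in $|Rx_{2N}|$. Therefore
$$r_{N+1}\le\Big[F(h\delta)+\frac{2\mu h\delta}{(1+h\delta)^2}\Big]r_N+\frac{4\Lambda h\alpha\gamma Y_*}{1+h\delta}.$$

Let $\lambda=(1-\mu)\delta\ge\delta/2$. By convexity of $F$, the bracket is at most $F(h\lambda)$. The last term is at most $(1-F(h\lambda))\,4\Lambda\kappa\gamma Y_*$. Thus
$$r_N\le\exp(-\lambda N\varepsilon)r_0+4\Lambda\kappa\gamma Y_* .$$
For $N=\lfloor t/\varepsilon\rfloor$, (18) and $\gamma\alpha r_N\le\mu/6$ now give
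$$|x(t)|\le(1+\mu/2)r_N+3\gamma Y_*\le(1+\mu/2)\exp(-\lambda N\varepsilon)r_0+6\Lambda\kappa\gamma Y_* .$$
This proves (5) and $|\tilde\theta(t)|<\sigma$. ∎

### A3: Proof of Theorem 2

Put $\bar Y=1.96\,Y(\sigma_0)$, $\eta=\gamma\sqrt{\alpha\bar Y}$ and $\zeta=\beta\sqrt\tau\,\eta=1.4\zeta_0\le1/5$. By (12) and $\tau\le\sqrt n$,
$$\beta h\alpha\le\eta,\qquad \beta\tau(h\alpha)^2\le\eta^2. \tag{19}$$
Write $z_j=z(t_j)=(x_j+x_{j+1})/2$.

**Step 1: Contraction.** Assume that $W(x)\le\bar Y$ on $[t_j,t_{j+2}]$. For $t\in J_j$, let $\check t=t_j+t_{j+1}-t$. For a function $v$ on $J_j$, put $v^\pm(t)=[v(t)\pm v(\check t)]/2$. Because the harmonics are odd, $s^-=m^-=0$.

Let $\psi=(s+w)^{\mathrm T}Az$. Equation (8) splits into $\dot z^\mp=-m\psi^\pm$, where
$$\psi^\pm=(s+w^+)^{\mathrm T}Az^\pm+(w^-)^{\mathrm T}Az^\mp. \tag{20}$$
With $d$ as in (3), the definitions give
$$w^+(t)=-\tfrac12[d(t+h)+d(\check t+h)],$$
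$$w^-(t)=\tfrac14[x(t)-x(\check t)]-\tfrac14[x(t+h)-x(\check t+h)].$$
By (15) and (16), $\gamma|w^+|\le h\chi$ and $|w^-|\le\gamma\bar Y/2$. Moreover,
$$\chi\le\frac{\sqrt2\zeta+\zeta^2}{1-\sqrt2\zeta}\le2.26\,\zeta.$$

Let $\bar z=(z_j+z_{j+1})/2$, which is the value of $z^+$ at both endpoints of $J_j$. Define
$$G=|A\bar z|,\quad P_+=\frac\gamma h\|\psi^+\|,\quad P_-=\alpha\gamma\|\psi^-\|,\quad \Xi=\frac\gamma h\|\psi^+-s^{\mathrm T}A\bar z\|.$$
For $t\ge\check t$, symmetry gives
$$2z^-(t)=-\int_{\check t}^tm\psi^+,\qquad 2(z^+(t)-\bar z)=\int_t^{t_{j+1}}m\psi^--\int_{t_j}^{\check t}m\psi^- .$$
The last two integrals are over disjoint intervals. Hence (13) yields, on all of $J_j$,
$$|z^-|\le\frac{hP_+}2,\qquad |z^+-\bar z|\le\frac{P_-}{2\alpha}. \tag{21}$$

We now estimate (20), applying (14) to $z^+-\bar z$ and to $z^-$. Together with (13), this gives
$$\Xi\le\chi G+(\beta\tau+\chi/2)P_-+\eta^2P_+/4,$$
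$$P_-\le(\beta\tau+\chi/2)(h\alpha)^2P_++\tfrac12\eta^2(G+P_-/2),$$
$$P_+\le\beta(G+\Xi).$$
Here $\beta\tau+\chi/2\le1.23\beta\tau$. The last two inequalities and (19) give
$$P_-\le\beta\eta^2(1.75G+1.25\Xi).$$
The first then gives $\Xi\le2.26\zeta G+\zeta^2(2.41G+1.8\Xi)$. Since $\zeta\le1/5$, we conclude that
$$\Xi\le3\zeta G,\qquad P_+\le1.6\beta G,\qquad P_-\le0.1G. \tag{22}$$

We have $z_{j+1}-z_j=-\int_{J_j}m\psi^+$, so $|z_{j+1}-z_j+hA\bar z|\le3\zeta hG$. For $V_j=|z_j|_A^2$, it follows that
$$V_{j+1}-V_j=2\bar z^{\mathrm T}A(z_{j+1}-z_j)\le-2h(1-3\zeta)G^2,$$
$$\frac{V_j+V_{j+1}}2=|\bar z|_A^2+\tfrac14|z_{j+1}-z_j|_A^2\le\Big(\frac1\delta+0.64\alpha h^2\Big)G^2\le\frac{1+\zeta^2}\delta G^2 .$$
Also $(1-3\zeta)/(1+\zeta^2)\ge1-3.2\zeta\ge1-4.5\zeta_0$. Therefore $V_{j+1}-V_j\le-h\lambda(V_j+V_{j+1})$, that is, $V_{j+1}\le F(h\lambda)V_j$. Hence
$$|z_{j+1}|_A\le\exp(-\lambda h)|z_j|_A. \tag{23}$$
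Using (19), (21), (22) and $G\le\sqrt\alpha|\bar z|_A$, we also obtain
$$|z(t)|_A\le(1+0.8\eta+0.05)|\bar z|_A\le\tfrac54|z_j|_A,\qquad t\in J_j. \tag{24}$$

**Step 2: Global existence.** Initially $W(x_0)\le Y(\sigma_0)<\bar Y$. Suppose that $W(x)\le\bar Y$ on $[0,T]$, and let $t\in J_{j+1}\cap[0,T]$ with $j\ge0$. Step 1 applies to all windows ending by $t_{j+1}$, so $|z_j|_A\le|z_0|_A$. By (15),
$$|z_0-x_0|\le\gamma\bar Y/2,\qquad |x(t)-z_j|\le3\gamma\bar Y/2.$$
Thus $|x(t)|_A\le|x_0|_A+2\eta\sqrt{\bar Y}$. On $J_0\cap[0,T]$ this bound follows directly from (15). Consequently, on $[0,T]$,
$$\sqrt{W(x(t))}\le\Big(\frac1{1.4}+\frac{\sqrt2}5\Big)\sqrt{\bar Y}<\sqrt{\bar Y}.$$
The level $\bar Y$ is never reached. The solution is therefore global, and (23) and (24) hold for every $j$.

**Step 3: The error bounds.** We have
$$|z_0|_A\le\sqrt{H_M}\big(|\tilde\theta(0)|+\varepsilon gY(\sigma_0)\big),\qquad |Dz|\le|z|_A/\sqrt{H_m}.$$
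Hence (23) and (24) prove (11).

For (10), let $Y_j=\max_{J_j}W(x)$. For $t\in J_j$,
$$2(x(t)-z_j)=\int_t^{t_{j+1}}my-\int_{t_j}^tmy,$$
so $|x(t)-z_j|\le\gamma Y_j/2$ by (13). Thus $\sqrt{Y_j}\le\sqrt{W(z_j)}+\eta\sqrt{Y_j}/(2\sqrt2)$, which gives
$$Y_j\le1.16\,W(z_j)\le1.16\big(Y(0)+\sqrt{2\bar Y}\,|z_j|_A\big).$$
Therefore
$$|\tilde\theta(t)|\le(1+0.58\sqrt2\,\eta)\frac{|z_j|_A}{\sqrt{H_m}}+0.58\,\varepsilon gY(0).$$
Since $0.58\sqrt2\,\eta<1/4$, (10) follows from (23). ∎

### A4: Proof of Theorem 3

In this proof we use $x=\tilde\theta/a$, $u=2\pi t/\varepsilon$ and $s_i=\sin l_iu$. With a rescaled output, (1) reads
$$x'=-sy,\qquad y=q+\nu\,(x+s)^{\mathrm T}\frac H{H_M}(x+s),$$
where
$$q=\frac{\varepsilon kQ_M}{\pi a^2},\qquad \nu=\frac{\varepsilon kH_M}{2\pi}.$$

**(i)** Put $r=\sigma_0/a$ and $X=-x_1$. Then $X(0)=r$ and $X'\ge\nu\sin u\,(X-\sin u)^2$ on $[0,\pi]$. Wherever $X>1$, we have $(1/(X-1))'\le-\nu\sin u$.

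Integration over $[0,\pi]$ gives $2\nu(r-1)<1$, which is the second claim. Integration over $[\pi/2,\pi]$ gives $X(\pi/2)<1+1/\nu$. Both bounds are trivial if the starting value is at most one. Thus
$$\nu(r+\Gamma)<1+\nu,\qquad\text{where }\Gamma:=\int_0^{\pi/2}y\sin u\,du\ge q. \tag{25}$$

On $[2\pi/3,5\pi/6]$, the function $v=X-\sin u$ satisfies $v'\ge(1+\nu v^2)/2$. So $\arctan(\sqrt\nu\,v)$ increases by at least $\pi\sqrt\nu/12$, which forces $\nu<144$. By (25), each of $\nu r$, $\nu q$ and $\nu\Gamma$ is below $145$.

It remains to bound $\nu^2n$. Suppose that $n\ge12$ and $\Gamma\le n/128$. At least $n/2$ indices satisfy $l_i\ge n/2$. For each of them, choose an interval $I_i\subset[\pi/6,\pi/2]$ of length at least $\pi/6$ that consists of whole periods of $s_i$.

The variation of $x_i$ on $I_i$ is at most $2\Gamma$. A primitive of $s_i$ vanishes at both ends of $I_i$ and is bounded by $2/l_i$. Integration by parts gives $|\int_{I_i}x_is_i|\le8\Gamma/n$. Hence
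$$\int_{I_i}(x_i+s_i)^2\ge\frac\pi{12}-\frac{16\Gamma}n\ge\frac18 .$$
Summing over these indices gives $\Gamma\ge\nu n/32$.

In every case, therefore, $n\le\max\{12,\,128\Gamma,\,32\Gamma/\nu\}$, and $\nu^2n$ is bounded by an absolute constant. The first claim follows from the identity
$$\varepsilon^2g^2H_MY(\sigma_0)=\pi^2\big[\nu q+(\nu r+\nu\sqrt n)^2\big].$$

**(ii)** Put $\nu_m=\nu/\kappa$ and $r=c\min\{1/\nu,\ \kappa(q+\nu)\}$, where $c\in(0,1]$ is a small absolute constant. Suppose that $|x(u)|\le r$ for all large $u$. All $O(\cdot)$ constants below are absolute and independent of $c$.

For large $N$ and $u\in[0,\pi]$, let $e$ and $d$ be the half-sum and half-difference of $x(2\pi N+u)$ and $x(2\pi N-u)$. As in (3),
$$e'=-s\bar y,\qquad d'=-2s\,[\nu(s_1+d_1)e_1+\nu_m(s_2+d_2)e_2],\qquad d(0)=0,$$
where
$$\bar y=q+\nu[e_1^2+(s_1+d_1)^2]+\nu_m[e_2^2+(s_2+d_2)^2].$$
Gronwall's inequality gives $d=O(\nu r)=O(c)$. Therefore
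$$d_2(\pi)=-2\nu\int_0^\pi s_1s_2e_1-2\nu\int_0^\pi s_2d_1e_1+O(\nu_mr). \tag{26}$$

For the first integral, use $s_1s_2=\frac23(\sin^3u)'$ and integrate by parts. For small $c$,
$$\int_0^\pi s_1s_2e_1=\frac23\int_0^\pi\bar y\sin^4u\,du\ge c_1(q+\nu), \tag{27}$$
with an absolute constant $c_1>0$.

For the second integral, let $\bar e$ be a value of $e_1$ of largest modulus, and put $E=|\bar e|\le r$. The variation of $e_1$ is
$$\Omega=\int_0^\pi\bar y\sin u\,du=O(q+\nu+\nu E^2+\nu_mr^2).$$
The equation for $d_1$ gives
$$d_1(u)=-2\nu\bar e\int_0^u\sin^2v\,dv+O(\nu\Omega+c\nu E+\nu_mr).$$
Since $\int_0^\pi\sin2u\int_0^u\sin^2v\,dv\,du=-3\pi/8$ and $\nu E\le c$, we obtain
$$\int_0^\pi s_2d_1e_1=\frac{3\pi}4\nu E^2+O\big(c(q+\nu+\nu E^2)+\nu_mr^2\big). \tag{28}$$

For small $c$, the positive leading term in (28) absorbs the error $O(c\nu E^2)$. Moreover, $\nu\nu_mr^2\le\nu_mr\le c\nu(q+\nu)$. Hence (26)–(28) give, for small $c$,
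$$d_2(\pi)\le-(2c_1-O(c))\,\nu(q+\nu)\le-c_1\nu(q+\nu).$$
So $x_2$ decreases by at least a fixed positive amount across every late period. This contradicts $|x|\le r$, and therefore $\limsup|x|\ge r$. The claim follows because
$$\frac a\nu=\frac{\sqrt2\pi}{\varepsilon gH_M},\qquad a(q+\nu)\ge\frac{\varepsilon gY(0)}{\sqrt2\pi}.\qquad ∎$$
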